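\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathscr A}
\newcommand{\Px}{\mathscr P_{\X}}
\newcommand{\Py}{\mathscr P_{\Y}}
\newcommand{\Ox}{\Omega_{\X}}
\newcommand{\Oy}{\Omega_{\Y}}
\newcommand{\Rg}{\mathrm{Rg}}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof that Equivariant Measurement Operators\\ are Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representer theorem of Beckmann and Heilenk\"otter describes the equivariant linear measurements of signals on a homogeneous space as generalized convolutions. We give a short proof of this theorem. One application of the product rule shows that backprojections of test functions are smooth, and the convolution kernel is their value at the origin. The argument covers vector-valued signals and non-proper actions, and it uses neither the Schwartz kernel theorem nor an approximation of the operator. We also settle the role of the output representation. The kernel is a distribution whenever this representation is differentiable. A counterexample shows that, contrary to the original statement, some such condition is needed. For entirely arbitrary output representations, the same proof still gives the convolution formula and the kernel constraint, with a kernel that acts on averaged point measurements.
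\end{abstract}

\section{Introduction}

In an inverse problem, a signal $x$ is accessible only through data $y=\A x$, and symmetries of the signal often reappear in the data in a different form. In computerized tomography, for instance, translating the object shifts each projection by an amount that depends on the viewing angle. Beckmann and Heilenk\"otter \cite[Theorem 3.2]{BH} characterize the linear operators that convert one given symmetry into another. They are generalized convolutions whose kernel obeys a constraint along a stabilizer subgroup. This result determines the linear layers of their neural networks for indirect measurements.

Formally, the kernel is the response $a=\A\delta_{u_0}$ to a point source at the origin $u_0$. The difficulty is that $\A$ is defined only on test functions. We therefore work with the backprojection $x\mapsto\langle\A x,\varphi\rangle$ of a test function $\varphi$. Equivariance forces this distribution to be a smooth function $F_\varphi$, so we may set
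\[
\langle a,\varphi\rangle=F_\varphi(u_0).
\]
The convolution formula and the constraint are then two cases of a single identity.

One point of the original statement has to be corrected. It places no restriction on the output representation $\Py$, and in this generality a distributional kernel need not exist (Example~\ref{ex:counter}). We prove the theorem with its exact conclusion whenever $\Py$ is differentiable. This includes all generalized domain transforms, transitive or not, and hence all applications in \cite{BH}. For unrestricted $\Py$ we prove everything except the false assertion that the kernel is a distribution.

\subsection{Literature Review}

In deep learning, convolution theorems were obtained for compact groups in \cite{KT} and for integral operators between fields on homogeneous spaces in \cite{CGW}. Distributions and measures appear as kernels in \cite[Theorem 3]{JW} and \cite[Theorem 1]{KK}, respectively. In these settings the group acts transitively on the output domain, so that an operator is determined by its output at one point. This shortcut is not available for general $\Py$.

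The proof in \cite{BH} starts from the Schwartz kernel theorem. It smooths the kernel by a group convolution, uses Fubini's theorem for distributions to identify the smoothed operators, and derives the formula for each of them. It then takes limits of both the operators and their convolution kernels. The existence of the second limit is asserted there without proof.

In representation theory, the theorem is a form of Frobenius reciprocity. For differentiable representations, reciprocity theorems were developed by Bruhat \cite{Br} using the kernel theorem and by Aarnes \cite{Aa} using topological tensor products. See also \cite[Theorem 4.2.3]{AGS} for equivariant distributions. Evaluation at a base point is the classical idea behind such results. The principle behind our regularity lemma, that derivatives along a transitive action control all derivatives, is classical as well. The closest use we know is Poulsen's description of the smooth vectors of induced representations through Sobolev's lemma \cite{Po}. We implement it by the integration by parts familiar from oscillatory integrals \cite[Section 7.7]{Ho}, and the averaging in Section~\ref{sec:general} is G\aa rding's \cite{Ga}. Our contribution is to apply these ideas directly to the backprojections, which makes the kernel theorem and the theory of induced representations unnecessary.

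\subsection{Overview of the Paper}

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:results} contains the regularity lemma, the convolution theorem and, as an illustration, the Radon transform. Section~\ref{sec:general} treats output representations that are not differentiable.

\section{Mathematical Setting and Preliminaries}\label{sec:setting}

\subsection{General Setting}

Let $\K\in\{\R,\mathbb C\}$, let $\Ox\subseteq\R^d$ and $\Oy\subseteq\R^{d'}$ be open, and let
\[
\A:\X=\D(\Ox,\K^{n_\X})\longrightarrow\Y=\D(\Oy,\K^{n_\Y})
\]
be linear and continuous. Nothing changes if $\Oy$ is a manifold with a smooth positive density, such as the cylinder of sinogram coordinates. The supremum norm is continuous on $\Y$. Hence, for every compact $K\subset\Ox$ there are $m$ and $C$ with
\begin{equation}\label{eq:order}
\|\A x\|_\infty\le C\,\|x\|_{C^m}\qquad\text{whenever }\operatorname{supp}x\subseteq K.
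\end{equation}

We use the bilinear pairing $\langle y,\varphi\rangle=\int_{\Oy}\varphi(v)^Ty(v)\dd v$. A \emph{distributional kernel} $a$ is an $n_\Y\times n_\X$ matrix with entries in $\D'(\Oy)$. For $\varphi\in\Y$, the pairing $\langle a,\varphi\rangle$ is thus a row vector of length $n_\X$. We need two textbook facts about distributions.
\begin{itemize}
\item[(D1)] A compactly supported distribution whose Fourier transform decays faster than every power is a smooth function. This is Fourier inversion.
\item[(D2)] If a sequence of distributions converges on every test function, its limit is a distribution \cite[Theorem 2.1.8]{Ho}.
\end{itemize}

\subsection{Symmetries and Group Representations}

Throughout, a Lie group $G$ acts transitively on $\Ox$ by $gu=\pi_\X[g](u)$. We fix an origin $u_0$ with stabilizer $N$, and $g_u$ denotes any element with $g_uu_0=u$. On $\X$ the group acts by a \emph{generalized domain transform}
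\[
(\Px[g]x)(u)=p_\X[g](u)\,x(g^{-1}u),\qquad p_\X[gh](u)=p_\X[g](u)\,p_\X[h](g^{-1}u),
\]
with invertible matrices $p_\X[g](u)$. As usual, $G$ is second countable and $\pi_\X$, $p_\X$ are smooth in $(g,u)$. Such smoothness is implicit in \cite{BH}, where the approximate kernels are taken to be smooth. We do not assume that the action is proper.

We combine multiplier and Jacobian in the matrix
\[
J(g,u)=p_\X[g](gu)\,|\det \mathrm D\pi_\X[g](u)|.
\]
The chain rule and a change of variables give, for locally integrable row-valued $F$,
\begin{align}
J(gh,u)&=J(g,hu)\,J(h,u),\label{eq:cocycle}\\
\int_{\Ox}F(u)\,(\Px[g]x)(u)\dd u&=\int_{\Ox}F(gu)\,J(g,u)\,x(u)\dd u.\label{eq:subst}
\end{align}

Let $\xi_1,\dots,\xi_\ell$ be a basis of the Lie algebra of $G$. The generators of $\Px$ have the form
\begin{equation}\label{eq:generator}
L_jx=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\Px[\exp t\xi_j]\,x=(w_j\cdot\nabla)x+q_jx,
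\end{equation}
with smooth matrices $q_j$ and vector fields $w_j(u)=\frac{\mathrm d}{\mathrm dt}|_{t=0}\exp(-t\xi_j)u$. The derivative exists in $\X$, because $(\Px[\exp t\xi_j]x)(u)$ is smooth in $(t,u)$ and has support in a fixed compact set for $|t|\le1$.

The orbit maps $g\mapsto gu$ of a smooth transitive action are submersions \cite[Theorem 7.25]{Le}. So the matrix $W=(w_1,\dots,w_\ell)$ has rank $d$ everywhere, and the smooth matrix $(c_{jk})=W^T(WW^T)^{-1}$ satisfies
\begin{equation}\label{eq:span}
\sum_{j}c_{jk}\,(w_j\cdot\eta)=\eta_k\qquad\text{for }\eta\in\R^d,\ k=1,\dots,d.
\end{equation}

\section{Mathematical Results}\label{sec:results}

The operator $\A$ is \emph{equivariant} if
\begin{equation}\label{eq:equiv}
\Py[g]\A x=\A\Px[g]x\qquad\text{for all }g\in G,\ x\in\X.
\end{equation}
The following lemma will show that the backprojections of such an operator are smooth.

\begin{lemma}[regularity]\label{lem:reg}
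Let $\mathcal T$ be a set of linear functionals on $\X$ with the following properties.
\begin{itemize}
\item[(i)] If $T\in\mathcal T$, then $T\circ L_j\in\mathcal T$ for all $j$.
\item[(ii)] For each compact $K\subset\Ox$ there is one $m$ such that every $T\in\mathcal T$ satisfies a bound $|T(x)|\le C_{T,K}\|x\|_{C^m}$ for $x$ supported in $K$.
\end{itemize}
Then every $T\in\mathcal T$ has the form $T(x)=\int_{\Ox}F(u)\,x(u)\dd u$ with a smooth row-valued $F$.
\end{lemma}

\begin{proof}
If $\K=\R$, extend all maps complex-linearly. Fix $K$, put $E_\eta(u)=e^{-\mathrm i\eta\cdot u}$ and consider the statement
\begin{equation}\label{eq:decay}
T(E_\eta b)=O(|\eta|^s)\ \text{ as }|\eta|\to\infty,\quad\text{for every $T\in\mathcal T$ and every $b\in\X$ supported in $K$.}
\end{equation}
By (ii), it holds for $s=m$. The product rule in \eqref{eq:generator} gives $L_j(E_\eta b)=E_\eta L_jb-\mathrm i(w_j\cdot\eta)E_\eta b$. Replacing $b$ by $c_{jk}b$, summing with \eqref{eq:span} and applying $T$, we obtain
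\[
\mathrm i\eta_k\,T(E_\eta b)=\sum_j\Big(T\big(E_\eta\,L_j(c_{jk}b)\big)-(T\circ L_j)\big(E_\eta\,c_{jk}b\big)\Big).
\]
By (i), each term on the right is of the type occurring in \eqref{eq:decay}. As $k$ is arbitrary, \eqref{eq:decay} for $s$ implies \eqref{eq:decay} for $s-1$, so it holds for all $s$.

Now take $b=\chi z$ with a scalar test function $\chi$ and a coordinate vector $z$. Then $T(E_\eta b)$ is the Fourier transform of a component of $\chi T$, which is smooth by (D1). Since $K$ and $\chi$ are arbitrary, $T$ is smooth.
\end{proof}

The convolution formula requires $\Py$ to act on distributions. As in \cite{BH}, this action is defined through \emph{adjoints}, that is, continuous operators $\Py^*[g]$ on $\Y$ with $\langle\Py[g]y,\varphi\rangle=\langle y,\Py^*[g]\varphi\rangle$. One sets $\langle\Py[g]a,\varphi\rangle=\langle a,\Py^*[g]\varphi\rangle$. We call $\Py$ \emph{differentiable} if its generators have adjoints too, in the weak sense that for all $\varphi\in\Y$ and all $j$ there is $\varphi_j\in\Y$ with
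\begin{equation}\label{eq:diff}
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\langle\Py[\exp t\xi_j]\,y,\varphi\rangle=\langle y,\varphi_j\rangle\qquad\text{for all }y\in\Y.
\end{equation}
Every generalized domain transform on $\Oy$ has adjoints by \eqref{eq:subst}, and is differentiable by \eqref{eq:generator} and integration by parts. Neither formula uses transitivity. The definition also admits non-local representations.

\begin{theorem}[convolution theorem, cf.\ {\cite[Theorem 3.2]{BH}}]\label{thm:main}
Let $\Px$ and $\A$ be as in Section~\ref{sec:setting}, and let $\Py$ be a differentiable representation on $\Y$. Then $\A$ is equivariant if and only if there is a distributional kernel $a$ such that
\begin{equation}\label{eq:conv}
\A x=\int_{\Ox}(\Py[g_u]a)\ p_\X[g_u^{-1}](u_0)\,x(u)\ |\det\mathrm D\pi_\X[g_u](u_0)|^{-1}\dd u
\end{equation}
for all $x\in\X$ and
\begin{equation}\label{eq:constraint}
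\Py[g_un]a=(\Py[g_u]a)\ p_\X[n](u_0)\ |\det\mathrm D\pi_\X[n](u_0)|
\end{equation}
for all $u\in\Ox$ and $n\in N$. The `if'-direction holds for every $\Py$ with adjoints.
\end{theorem}

Both equations are identities of distributions on $\Oy$. Since $p_\X[g_u^{-1}](u_0)=p_\X[g_u](u)^{-1}$, equation \eqref{eq:conv} says that for each $\varphi\in\Y$ the function
\begin{equation}\label{eq:F}
F_\varphi(u)=\langle\Py[g_u]a,\varphi\rangle\,J(g_u,u_0)^{-1}
\end{equation}
is locally integrable and is the backprojection of $\varphi$, that is,
\begin{equation}\label{eq:back}
\langle\A x,\varphi\rangle=\int_{\Ox}F_\varphi(u)\,x(u)\dd u\qquad\text{for all }x\in\X.
\end{equation}
The integral in \eqref{eq:conv} is then a smooth function on $\Oy$. Its value at any fixed $v$ is a distribution acting on $x$, which is the pointwise reading used in \cite{BH}. The constraint \eqref{eq:constraint} says that $\Py[g_un]a=(\Py[g_u]a)\,J(n,u_0)$.

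\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both directions pass through the following two identities, for all $g\in G$, $u\in\Ox$ and $\varphi\in\Y$:
\begin{align}
F_{\Py^*[g]\varphi}(u)&=F_\varphi(gu)\,J(g,u),\label{eq:I}\\
\langle\Py[g]a,\varphi\rangle&=F_\varphi(gu_0)\,J(g,u_0).\label{eq:II}
\end{align}

\emph{The `if'-direction.} Define $F_\varphi$ by \eqref{eq:F}. Every $g\in G$ has the form $g_un$, and $J(g_un,u_0)=J(g_u,u_0)J(n,u_0)$ by \eqref{eq:cocycle}. So the constraint gives \eqref{eq:II}. Using \eqref{eq:II} for $gg_u$ and then \eqref{eq:cocycle}, we get
\[
F_{\Py^*[g]\varphi}(u)=\langle\Py[gg_u]a,\varphi\rangle\,J(g_u,u_0)^{-1}=F_\varphi(gu)\,J(g,u),
\]
which is \eqref{eq:I}. Integrating against $x$ and using \eqref{eq:back} and \eqref{eq:subst} yields $\langle\Py[g]\A x,\varphi\rangle=\langle\A\Px[g]x,\varphi\rangle$ for all $\varphi$. Hence $\A$ is equivariant.

\emph{The `only if'-direction.} Put $T_\varphi(x)=\langle\A x,\varphi\rangle$. Differentiating \eqref{eq:equiv} along $\exp t\xi_j$ and using \eqref{eq:diff} gives $T_\varphi\circ L_j=T_{\varphi_j}$. Moreover, $|T_\varphi(x)|\le\|\varphi\|_{L^1}\|\A x\|_\infty$. By \eqref{eq:order}, Lemma~\ref{lem:reg} applies to $\{T_\varphi\mid\varphi\in\Y\}$. Thus \eqref{eq:back} holds with smooth functions $F_\varphi$, which are unique and hence linear in $\varphi$.

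By \eqref{eq:equiv} and \eqref{eq:subst}, the two sides of \eqref{eq:I} have the same integral against every $x$. They are continuous, so they agree everywhere. Define
\[
\langle a,\varphi\rangle=F_\varphi(u_0).
\]
Then \eqref{eq:I} at $u=u_0$ is \eqref{eq:II}. Taking $g=g_u$ in \eqref{eq:II} gives \eqref{eq:F}, and hence \eqref{eq:conv}. Taking $g=g_un$ gives
\[
\langle\Py[g_un]a,\varphi\rangle=F_\varphi(u)\,J(g_u,u_0)\,J(n,u_0)=\langle\Py[g_u]a,\varphi\rangle\,J(n,u_0),
\]
which is \eqref{eq:constraint}.

Finally, let $\delta_k\ge0$ be scalar test functions of integral one whose supports shrink to $u_0$. For $z\in\K^{n_\X}$, equation \eqref{eq:back} gives $\langle a,\varphi\rangle z=\lim_k\langle\A(\delta_kz),\varphi\rangle$. By (D2), $a$ is a distributional kernel.
\end{proof}

The proof also computes the kernel of a given operator.

\begin{example}
For the Radon transform on $\Ox=\R^2$, the backprojection is
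\[
F_\varphi(u)=\int_0^{2\pi}\varphi(u_1\cos\theta+u_2\sin\theta,\theta)\dd\theta.
\]
At $u_0=0$ we read off $\langle a,\varphi\rangle=\int_0^{2\pi}\varphi(0,\theta)\dd\theta$, that is, $a(r,\theta)=\delta(r)$. Theorem~\ref{thm:main} applies to both groups of \cite[Example 3.4]{BH}, namely $\mathrm{SE}(2)$ and $\mathrm{Aff}^+(2)$. The second has the non-compact stabilizer $\mathrm{GL}^+(2)$, so here it matters that we have not assumed a proper action.
\end{example}

\section{Unrestricted Output Representations}\label{sec:general}

We first show that differentiability cannot simply be omitted from Theorem~\ref{thm:main}, even for translations of the line and a continuous $\Py$ with adjoints.

\begin{example}\label{ex:counter}
Let $G=\Ox=\R$ with $\Px[t]x=x(\cdot-t)$ and $u_0=0$. Let $\Oy\subset\R^2$ be the annulus $1<r<2$ in polar coordinates. Scalar test functions on $\Oy$ are the series $y=\sum_{k\in\mathbb Z}y_k(r)e^{\mathrm ik\theta}$ whose coefficients are supported in a common compact subinterval of $(1,2)$ and for which all norms $\sum_k(1+|k|)^m\|y_k\|_{C^m}$ are finite. For each fixed subinterval, these norms define the topology.

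Choose a real $\rho\in\D((1,2))$ with $\int_{\Oy}\rho(|v|)^2\dd v=1$, write $\hat x(\lambda)=\int x(u)e^{-\mathrm i\lambda u}\dd u$, and set
\[
\Py[t]y=\sum_k e^{-\mathrm it\sinh k}\,y_k(r)\,e^{\mathrm ik\theta},\qquad
\A x=\rho(r)\sum_k\cosh(k)\,\hat x(\sinh k)\,e^{\mathrm ik\theta}.
\]
The representation $\Py$ preserves the above norms and subintervals, is continuous in $t$ by dominated convergence, and has the adjoints $\Py^*[t]=\Py[-t]$. From $\cosh^2k=1+\sinh^2k$ we get
\[
|\cosh(k)\,\hat x(\sinh k)|\le\|x-x''\|_{L^1}/\cosh k,
\]
so $\A:\X\to\Y$ is continuous. It is equivariant because translation by $t$ multiplies $\hat x(\lambda)$ by $e^{-\mathrm it\lambda}$. Both $\A$ and $\Py$ preserve real-valued functions, so the example works for either field $\K$.

Suppose that \eqref{eq:conv} holds with $a\in\D'(\Oy)$. The test functions $\psi_k=\rho(r)e^{-\mathrm ik\theta}$ satisfy $\Py^*[u]\psi_k=e^{-\mathrm iu\sinh k}\psi_k$. Since $g_u=u$ and $J=1$, we obtain
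\[
\cosh(k)\,\hat x(\sinh k)=\langle\A x,\psi_k\rangle=\langle a,\psi_k\rangle\,\hat x(\sinh k)\qquad\text{for all }x\in\X.
\]
Hence $\langle a,\psi_k\rangle=\cosh k$. But the $\psi_k$ have a common compact support, so $|\langle a,\psi_k\rangle|\le C(1+|k|)^m$ for some $C$ and $m$. This is a contradiction.
\end{example}

\begin{remark}
The proof of Theorem~\ref{thm:main} identifies the exact obstruction. Suppose that $g\mapsto\Py^*[g]\varphi$ is continuous for every $\varphi$. Then an equivariant $\A$ has a distributional kernel satisfying \eqref{eq:conv} and \eqref{eq:constraint} if and only if all its backprojections are continuous functions. Indeed, differentiability was used only to obtain this continuity. Conversely, continuity follows from \eqref{eq:II}, because $g\mapsto gu_0$ is open and surjective.
\end{remark}

The rest of the theorem needs no hypothesis on $\Py$, once the test functions are adapted to it. Let $\Py$ be any representation on the range $\Rg(\A)$, without continuity or adjoints. A \emph{test space} is a vector space $\Phi$ of linear functionals $y\mapsto\langle y,\varphi\rangle$ on $\Rg(\A)$ that separates points and is stable under all maps $\Py^*[g]\varphi=\varphi\circ\Py[g]$. A \emph{kernel on $\Phi$} is a linear map $\varphi\mapsto\langle a,\varphi\rangle\in\K^{1\times n_\X}$, and $\Py[g]a$ is defined as before.

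\begin{theorem}[arbitrary output representation]\label{thm:general}
Let $\Px$ and $\A$ be as in Section~\ref{sec:setting}, and let $\Py$ be any representation on $\Rg(\A)$. Then $\A$ is equivariant if and only if there are a test space $\Phi$ and a kernel $a$ on $\Phi$ such that \eqref{eq:conv} and \eqref{eq:constraint} hold when paired with every $\varphi\in\Phi$. In that case one can take for $\Phi$ the span of the averaged point measurements
\[
\langle y,\varphi_{f,v}\rangle=\int_G f(h)^T(\Py[h]y)(v)\dd h,\qquad f\in\D(G,\K^{n_\Y}),\ v\in\Oy,
\]
where $\mathrm dh$ is a right Haar measure.
\end{theorem}

\begin{proof}
The `if'-direction of Theorem~\ref{thm:main} carries over word for word.

Conversely, let $\A$ be equivariant. For $y=\A x$, the value $(\Py[h]y)(v)=(\A\Px[h]x)(v)$ is continuous in $h$. Hence the $\varphi_{f,v}$ are well defined. They separate points, since concentrating $f$ at the identity recovers $y(v)$. Right invariance of $\mathrm dh$ gives
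\[
\Py^*[g]\varphi_{f,v}=\varphi_{f(\cdot\,g^{-1}),v},
\]
so their span $\Phi$ is a test space.

Fix a compact $S\subset G$ and consider the functionals $T_{f,v}(x)=\langle\A x,\varphi_{f,v}\rangle$ with $\operatorname{supp}f\subseteq S$. By equivariance, $T_{f,v}\circ\Px[g]=T_{f(\cdot\,g^{-1}),v}$. Differentiation gives $T_{f,v}\circ L_j=T_{f_j,v}$, where $f_j(h)=\frac{\mathrm d}{\mathrm dt}|_{t=0}f(h\exp(-t\xi_j))$ is again supported in $S$. This is condition (i) of Lemma~\ref{lem:reg}. If $x$ is supported in a compact set $K$ and $h\in S$, then $\Px[h]x$ is supported in the compact set $SK$, and $\|\Px[h]x\|_{C^m}\le C_{S,K,m}\|x\|_{C^m}$. So \eqref{eq:order} for $SK$ gives condition (ii).

By the lemma, \eqref{eq:back} holds with a smooth $F_\varphi$ for every $\varphi\in\Phi$. The second paragraph of the `only if'-direction of Theorem~\ref{thm:main} now applies unchanged, and shows that $\langle a,\varphi\rangle=F_\varphi(u_0)$ satisfies \eqref{eq:conv} and \eqref{eq:constraint}.
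\end{proof}

\section{Conclusion}

The convolution theorem for equivariant measurement operators rests on one analytic fact, the smoothness of backprojections, and this follows from the product rule and Fourier inversion. Evaluation at the origin then yields the kernel, the formula and the constraint together. The same argument works for every output representation. Regularity of that representation matters only for the question of whether the kernel is a distribution on the measurement domain.

\end{document}
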